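# How Wide Are Selection Bounds? A Shortest-Path Law for Type-Specific Gender Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

In a threshold-crossing selection model with an excluded instrument, the gender gap of a latent type can be bounded one covariate group at a time, or estimated by imposing one parametric copula on all groups. We study the nonparametric models in between, where copulas may differ across groups by a stated amount. Suppose the true copulas are regular and differ by at most half that amount. Then the identified set for a type's wage distribution function has a width given by shortest-path distances between employment rates, up to constants that do not depend on the groups or the instrument. The same holds for the mean gap if wages are bounded and regularity extends to the extreme ranks. This gives a necessary and sufficient condition for point identification with any instrument. With a common copula, a binary instrument, and $m$ groups whose pairs of employment rates are drawn from a bounded density, the width is of order $(\log m)/m$ for unidentified types within a connected range of those rates. For finitely many cells, we give finite-sample confidence intervals whose length is locally minimax up to a logarithmic factor.

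## 1 Introduction

This paper makes two contributions to the study of wage gaps under selection into employment. The first is to determine, up to a constant factor, how much an exclusion restriction reveals about each latent type of worker when information is shared across covariate groups. The second is to show that a binary instrument can then do much of the work of a continuous one.

Our starting point is Sun, Zhao and Poskitt (2024), hereafter SZP. They use gender and the presence of young children to divide the population into five types, and they bound each type's gap by trimming, following Horowitz and Manski (1995) and Lee (2009). They seek a robust counterpart to the estimates of Maasoumi and Wang (2019), which rest on a Frank copula. Their bounds are informative for those who always work, but very wide for the other types.

Two assumptions separate these studies. One is the functional form of the copula that links wages to labor market attachment. The other is that the same copula applies in every covariate group. SZP drop both. We ask what can be learned when the first is dropped and the second is kept, exactly or approximately.

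Existing identification results give sufficient conditions. Arellano and Bonhomme (2017) use identification at infinity, or a continuous instrument with an analytic copula. Pereda-Fernández (2023) remarks that these conditions can be relaxed when the copula does not depend on covariates. Chernozhukov, Fernández-Val and Luo (2018) allow a binary instrument by restricting a local Gaussian correlation. Brinch, Mogstad and Wiswall (2017) combine a discrete instrument with additive separability.

The closest idea to ours is that of Feng (2020). Building on Vytlacil and Yildiz (2007), he links covariate values whose propensity scores match exactly, and composes the resulting quantile maps. Torgovitsky (2015) and D'Haultfœuille and Février (2015) iterate similar maps for a continuous treatment. We borrow this chaining. We add inexact matches, whose errors we show accumulate only additively, and a converse stating that the best chains exhaust the information in the data up to a constant.

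Among bounding methods, Behaghel et al. (2015) trim after aligning selection rates across treatment arms, and Semenova (2020) trims within covariate values. Honoré and Hu (2020) pool covariate values in a linear model. Mogstad, Santos and Torgovitsky (2018), Marx (2020), and Tan, Blanchet and Syrgkanis (2026) compute bounds in latent index models. To our knowledge, no earlier result gives the size of the identified set, or a necessary and sufficient condition for identification, in the nonseparable model with shared copulas.

There are three findings. First, for regular copulas that satisfy the cross-group restriction with slack, the width of the identified set is governed by a distance (Theorem 2.2). Moving between two employment rates costs their difference, and changing groups costs the allowed difference in copulas. Moving between two rates that the instrument generates within one group is free.

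Second, with finitely many cells, sampling error puts a toll on each free move. The resulting distance gives the local minimax length of confidence intervals, up to a logarithmic factor (Theorem 3.1).

Third, with a common regular copula and a binary instrument, the form of the first stage is decisive. A single-index model with a constant instrument coefficient identifies only finitely many types in each group. Two-dimensional variation in the pair of employment rates identifies all types within its range, and $m$ randomly placed groups give width of order $(\log m)/m$ (Proposition 4.1 and Theorem 4.2).

Section 2 presents the model and the main theorem. Section 3 treats inference, Section 4 treats the common copula, and Section 5 concludes. Proofs are in the Appendix.

## 2 The Basic Model

Let $D$ be gender, with $D=1$ for men. Let $Z$ be the instrument, $S$ employment, and $X\in\mathcal X$ the covariate group. The potential wages $Y^*(d)$ and the observed wage $Y$ satisfy
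$$S=1\{V\le h_D(X,Z)\},\qquad Y^*(d)=F_{dX}^{-1}(U_d),\qquad Y=S\,Y^*(D).$$
Here $F_{dx}$ is the distribution function of $Y^*(d)$ in group $x$, and $U_d$ is the wage rank. The threshold $h_d(x,z)$ is the observed employment rate.

**Assumption 1.** Given $X$, the pair $(D,Z)$ is independent of $(U_0,U_1,V)$, and each of $U_0,U_1,V$ is uniform on $(0,1)$. Wages lie in a known interval $\mathcal Y=[Y^{LB},Y^{UB}]$, whose endpoints may be infinite.

**Assumption 2.** All thresholds lie in $P=[\underline p,\overline p]$, where $0<\underline p<\overline p\le1$. The functions $G_{dxz}(y)=\Pr(Y\le y,S=1\mid d,x,z)$ are continuous.

We call wages *bounded* if $\mathcal Y$ has finite endpoints. If $C_{dx}$ is the copula of $(U_d,V)$ in group $x$, then
$$G_{dxz}(y)=C_{dx}\big(F_{dx}(y),h_d(x,z)\big).\tag{1}$$
The sets of groups and instrument values are arbitrary unless stated otherwise. For identification, we treat (1) as known for every $(d,x,z)$.

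### 2.1 Types

A *type* is an interval $T=(v,v']$ of values of $V$, with $v'\in P$ and $v\in P\cup\{0\}$. Its wage distribution and gender gap in group $x$ are
$$F_{dx}(y\mid T)=\frac{C_{dx}(F_{dx}(y),v')-C_{dx}(F_{dx}(y),v)}{v'-v},$$
$$\Delta(x,T)=E[Y^*(1)-Y^*(0)\mid X=x,\ V\in T].$$

In SZP, $Z=1$ indicates young children, and
$$h_0(x,1)\le h_0(x,0)\le h_1(x,0)\le h_1(x,1).$$
These thresholds cut $(0,1]$ into their Types 1, 2, 4, 12 and 16, in that order. Type 1 always works. Women of Type 2 work only without young children, and women of the remaining types never work. We do not need this ordering.

### 2.2 Restrictions across Covariate Groups

**Assumption 3.** For each $d$ there is a known pseudo-metric $\tau_d$ on $\mathcal X$, with values in $[0,\infty]$, such that
$$|C_{dx}(w,p)-C_{dx'}(w,p)|\le\tau_d(x,x')\quad\text{for all }w,p,x,x'.$$

Setting $\tau_d=\infty$ between distinct groups gives the basic model of SZP. Setting $\tau_d=0$ gives one unrestricted copula for each gender. Intermediate choices let the copula differ by marital status, or drift across years. The marginals $F_{dx}$ are never linked across groups.

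A *structure* is a collection of copulas, marginals and thresholds. The identified set of a parameter is its range over all structures that satisfy Assumptions 1–3 and reproduce the data. Its *width* is its supremum minus its infimum.

Any structure for men can be combined with any structure for women, by making $U_0$ and $U_1$ independent given $(V,X)$. We therefore treat one gender at a time and drop the index $d$.

### 2.3 Derivation of Bounds

Fix a rank $w\in[0,1]$. A *$w$-profile* is a function $\gamma$ on $\mathcal X\times[0,1]$, together with points $y_x\in\mathcal Y$, such that:

* **(P1)** $\gamma(x,0)=0$, $\gamma(x,1)=w$, and $0\le\gamma(x,p')-\gamma(x,p)\le p'-p$ for $p<p'$;
* **(P2)** $|\gamma(x,p)-\gamma(x',p)|\le\tau(x,x')$;
* **(P3)** $\gamma(x,h(x,z))=G_{xz}(y_x)$ for all $x,z$.

Think of $\gamma(x,\cdot)$ as a candidate for $C_x(w,\cdot)$, and of $y_x$ as a candidate $w$-quantile of $F_x$.

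**Theorem 2.1 (Sharp bounds at one rank).** *Let Assumptions 1–3 hold, with bounded wages and finitely many groups and instrument values. Fix $w\in(0,1)$.*

*(a) Consider the structures that reproduce the data when Assumption 3 is imposed only at the rank $w$. The sections $C_x(w,\cdot)$ and $w$-quantiles of these structures are exactly the $w$-profiles.*

*(b) Start from $y^0_x=Y^{UB}$, and iterate*
$$\gamma^j(x,p)=\min\Big\{p,\ w,\ \min_{x',z}\big[G_{x'z}(y^j_{x'})+(p-h(x',z))^++\tau(x,x')\big]\Big\},$$
$$y^{j+1}_x=\max\{y\in\mathcal Y:\ y\le y^j_x,\ \ G_{xz}(y)\le\gamma^j(x,h(x,z))\text{ for all }z\}.$$
*The iterates decrease to the largest $w$-profile. The smallest is obtained by applying the same iteration to $(-Y,\ 1-w,\ p-\gamma)$.*

The first step is trimming, and the second is quantile matching.

The *profile bounds* on $F_x(y\mid T)$ are the infimum and supremum of
$$\frac{\gamma(x,v')-\gamma(x,v)}{v'-v}\tag{2}$$
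over all $w$ and all $w$-profiles with $y_x=y$. They contain the identified set, whether or not the number of groups is finite (Appendix A.1). With bounded wages, we make them monotone in $y$ and integrate them to bound the type's mean.

### 2.4 Width of the Bounds

Form a network whose nodes are the points $(x,p)\in\mathcal X\times P$, together with one *hub* $o_x$ for each group. Given a *toll* $e\ge0$, allow two kinds of steps:

* between $(x,p)$ and $(x',p')$, at cost $|p-p'|+\tau(x,x')$;
* between $o_x$ and $(x,h(x,z))$, for any $z$, at cost $e$.

Let $\rho_e$ be the infimum of the total cost over finite chains of steps. For a group $x$ and a type $T=(v,v']$, write $o=o_x$, $a=(x,v)$ and $b=(x,v')$. Define
$$R_e=\begin{cases}\rho_e(o,b)&\text{if }v=0,\\[4pt]\rho_e(o,a)+\dfrac{\rho_e(a,b)}{v'-v}&\text{if }v>0.\end{cases}$$
We write $\rho=\rho_0$ and $R=R_0$. These quantities use no wage data.

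The next assumption concerns only the true structure. It is not imposed on the other structures that make up the identified set.

**Assumption 4.** Each $F_x$ is continuous, and $\sup|C_x-C_{x'}|\le\tau(x,x')/2$. There are constants $\eta\in[0,1/4)$ and $0<\kappa\le1\le M$ such that, for every $x$, the derivative $\dot C_x=\partial C_x/\partial u$ exists on $[\eta,1-\eta]\times P$. On that set, for $p<p'$,
$$\dot C_x\ge\kappa,\qquad |\dot C_x(u,p)-\dot C_x(u',p)|\le M|u-u'|,$$
$$\kappa(p'-p)\le\dot C_x(u,p')-\dot C_x(u,p)\le M(p'-p).$$

Frank copulas with bounded parameters satisfy the derivative conditions with $\eta=0$ and $\overline p=1$. Gaussian copulas with correlations bounded away from $\pm1$ satisfy them for every $\eta>0$, provided $\overline p<1$. The factor $1/2$ adds no restriction when $\tau$ takes only the values $0$ and $\infty$.

We consider two parameters $\theta$, each with scale factors $\underline\omega$ and $\overline\omega$.

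1. **Distribution.** $\theta=F_x(y\mid T)$, where $u=F_x(y)\in[2\eta,1-2\eta]$. Here $\underline\omega=u(1-u)$ and $\overline\omega=1$.
2. **Mean.** $\theta=E[Y^*\mid X=x,V\in T]$, where $\eta=0$ and wages are bounded. Here $\underline\omega=\int F_x(1-F_x)\,dy$ and $\overline\omega=Y^{UB}-Y^{LB}$.

**Theorem 2.2 (Width of the identified set).** *Let Assumptions 1–4 hold. There is a constant $K$, depending only on $(\eta,\kappa,M,\underline p)$, such that for every group, every type, and either parameter,*
$$\frac{\underline\omega R}{K}\ \le\ \text{width of the identified set}\ \le\ \text{width of the profile bounds}\ \le\ K\overline\omega R.$$

The constant does not depend on the number of groups, the instrument, $\tau$, or the size of the type. We do not obtain the exact endpoints when Assumption 3 is imposed at all ranks. The theorem shows that finding them could improve on the profile bounds by at most the factor $K^2\overline\omega/\underline\omega$.

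**Corollary 2.3.** *Let Assumptions 1–3 hold.*

*(a) Suppose Assumption 4 holds for every $\eta\in(0,1/4)$, with constants that may depend on $\eta$. Then the distribution $F_x(\cdot\mid T)$ is point identified if and only if $R=0$.*

*(b) Suppose wages are bounded and Assumption 4 holds with $\eta=0$ for both genders. With superscripts denoting gender, the width of the identified set for $\Delta(x,T)$ lies between*
$$K^{-1}\big(\underline\omega^{0}R^{0}+\underline\omega^{1}R^{1}\big)\quad\text{and}\quad K\overline\omega\,\big(R^{0}+R^{1}\big).$$

In the model of SZP, men of Type 2 have $R\ge1$, which explains the wide bounds for that type. Men of Type 12 have $R=0$. Their distribution is the normalized difference of two observed cells, as in Imbens and Rubin (1997), so trimming is not sharp for them.

For a hypothetical example, let the employment rates in group $x$ be $0.70$ and $0.78$ for women, and $0.90$ and $0.94$ for men. Using that group alone, men have $R=0.20$ for Type 1 and $R=1.12$ for Type 2. Now add three groups of men with the same copula and rates $(0.845,0.898)$, $(0.778,0.843)$ and $(0.703,0.781)$. No two rates match. Yet the chain through these groups gives $R\le0.010$ for Type 1 and $R\le0.056$ for Type 2.

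## 3 Estimation and Inference

Suppose there are $J<\infty$ cells $(x,z)$, each with an independent random sample of size at least $n$. Let $\hat G_{xz}$ and $\hat h(x,z)$ be the sample analogues, and put
$$\epsilon_n=\sqrt{\log(2J/\alpha)/(2n)}.$$
Define the interval $CI$ as the profile bounds, with (P3) replaced by
$$|\gamma(x,\hat h(x,z))-\hat G_{xz}(y_x)|\le2\epsilon_n.\tag{3}$$

To assess its length, put $\delta=n^{-1/2}$, the scale of sampling error in one employment rate. Let $\mathcal N_\delta$ be the set of structures obtained from the true one by moving each threshold by at most $\delta$ within $P$. The interval $T$ is held fixed.

**Theorem 3.1 (Coverage and optimal length).** *Let Assumptions 1–3 hold, and let $\alpha\in(0,1/2)$.*

*(a) With probability at least $1-\alpha$, the intervals $CI$ contain the identified sets simultaneously for all groups, types and wage levels.*

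*Suppose also that Assumption 4 holds, that $\delta\le\overline p-\underline p$, and that $\theta$ is one of the parameters of Theorem 2.2.*

*(b) Under every structure in $\mathcal N_\delta$, with probability at least $1-\alpha$, the length of $CI$ is at most*
$$K\overline\omega\big(1+\sqrt{8\log(2J/\alpha)}\big)R_\delta.$$

*(c) Take any interval that covers $\theta$ with probability at least $1-\alpha$ under every structure satisfying Assumptions 1–3. Under some structure in $\mathcal N_\delta$, its length is at least $\underline\omega R_\delta/(50K)$ with probability at least $1-2\alpha$.*

Part (a) needs no condition on the strength of the instrument, the type shares, or ties between chains. It holds for all types at once. Estimated type endpoints can therefore be handled by taking a union over a confidence region for them, and adding the error probabilities.

## 4 Further Assumptions and Tighter Bounds

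We now compute the distance in the leading case.

**Assumption 5.** The copula is common to all groups ($\tau=0$), and $Z\in\{0,1\}$.

The group label of a node $(x,p)$ is now irrelevant, so we write $\rho(p,p')$. Each group supplies a pair $H(x)=(h(x,0),h(x,1))$. For $O\subset P^2$, let $I(O)$ be the union of the two coordinate projections of $O$.

### 4.1 Continuous Covariates

**Proposition 4.1.** *Let Assumptions 2 and 5 hold.*

*(a) If $\{H(x):x\in\mathcal X\}$ contains a connected open set $O$, then $\rho(p,p')=0$ for all $p,p'\in I(O)$.*

*(b) Suppose $h(x,z)=\Lambda(s(x)+\beta z)$, where $\beta>0$ and $s(\mathcal X)=[s_0,s_1]$. Suppose $0<\underline\lambda\le\Lambda'\le\overline\lambda$ on $[s_0,s_1+\beta]$. Then for $t,t'$ in that interval,*
$$\underline\lambda\operatorname{dist}(t-t',\beta\mathbb Z)\ \le\ \rho(\Lambda(t),\Lambda(t'))\ \le\ \overline\lambda\operatorname{dist}(t-t',\beta\mathbb Z).$$

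Case (a) arises when two continuous covariates move the two employment rates with a nonsingular Jacobian. Under the conditions of Corollary 2.3(a), a type is then identified whenever its positive endpoints and one of the group's thresholds lie in $I(O)$. This can include women of Types 4 and 12, whose wages are never observed in their own group.

Case (b) covers the usual probit and logit specifications. There $R=0$ only if each positive endpoint equals $\Lambda(s(x)+j\beta)$ for some integer $j$, however many covariates enter $s$. On the other hand, distances within the range of the thresholds are at most $\overline\lambda\beta/2$. A weak instrument thus gives narrow population bounds for a fixed type in that range. Its chains are long, however, and in a sample each use of the instrument pays the toll of Section 3.

### 4.2 Many Covariate Groups

With finitely many groups, exact matches are exceptional. We model this by drawing the groups' employment rates at random.

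**Theorem 4.2.** *Let Assumptions 2 and 5 hold. Fix a target group, its thresholds, and a type $T$. Add $m$ groups whose pairs $H(x)$ are drawn independently from a bounded density on $P^2$. Suppose that:*

* *the density is bounded away from zero on a connected open set $O$;*
* *$I(O)$ contains a threshold of the target group and the positive endpoints of $T$;*
* *some positive endpoint of $T$ is not a threshold of the target group.*

*Then there are constants $0<c_1<c_2<\infty$ such that, with probability tending to one,*
$$c_1\frac{\log m}{m}\le R\le c_2\frac{\log m}{m}.$$
*If Assumptions 1–4 hold with fixed constants, the identified set of either parameter in Theorem 2.2 has width of the same order, provided $\underline\omega>0$.*

Group-by-group bounds for the target do not shrink at all as groups are added. A common copula, with no functional form, makes the width shrink almost as fast as the spacing between employment rates. A range condition is necessary, because the distance from a hub to $p$ is at least the distance from $p$ to the nearest threshold.

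## 5 Conclusion

For regular copulas that satisfy the cross-group restriction with slack, a shortest-path calculation on employment rates determines the order of the identified set for each type. It covers group-by-group trimming, the common-copula model, and the models between them. It can be carried out before examining wages. A small distance means that the cross-group restriction already fixes the answer closely. A large one means that a precise parametric estimate owes its precision to functional form. Our constants are conservative, and we have not applied the method to data.

## Appendix: Proofs

We use throughout that a copula is nondecreasing and 1-Lipschitz in each argument. To *clip* a number to an interval is to replace it by the nearest point of that interval.

### A.1 Validity of the Profile Bounds and Proof of Theorem 2.1

**Structures give profiles.** Let $(\tilde C_x,\tilde F_x)$ reproduce the data and satisfy Assumption 3 at rank $w$. Put $\gamma(x,p)=\tilde C_x(w,p)$. Let $y_x\in\mathcal Y$ be any $w$-quantile, meaning that $\tilde F_x(y_x-)\le w\le\tilde F_x(y_x)$. Conditions (P1) and (P2) are immediate. By (1),
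$$G_{xz}(y_x-)\le\tilde C_x(w,h(x,z))\le G_{xz}(y_x),$$
so continuity of $G_{xz}$ gives (P3).

For a given group $x$ and wage $y$, take $w=\tilde F_x(y)$ and $y_x=y$. Then (2) equals $\tilde F_x(y\mid T)$. Hence the profile bounds contain the identified set. No finiteness was used.

**Profiles give structures.** Fix a profile and a group $x$. Let $h_1<\dots<h_r$ be the group's distinct thresholds, with observed functions $G_1,\dots,G_r$. Put $h_0=0$ and $G_0=0$. By (1), each $G_j-G_{j-1}$ is the distribution function of a nonnegative measure $\mu_j$ of mass $h_j-h_{j-1}$.

Draw $V$ uniformly, and draw $B\in\{0,1\}$ with $\Pr(B=1\mid V=p)=\partial_p\gamma(x,p)$. This derivative exists almost everywhere and lies in $[0,1]$. If $V\in(h_{j-1},h_j]$, draw the wage from $\mu_j$, conditioned to be at most $y_x$ if $B=1$ and above $y_x$ if $B=0$. If $V>h_r$, set the wage to $y_x$. By (P3),
$$\Pr(B=1,\ h_{j-1}<V\le h_j)=\mu_j((-\infty,y_x]).$$
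So each $\mu_j$ is reproduced, and hence so are the data.

Let $U'$ be the rank of the wage conditional on $B$, with ties broken at random. Put $U=wU'$ if $B=1$, and $U=w+(1-w)U'$ otherwise. Since $\Pr(B=1)=w$, the variable $U$ is uniform. The wage is a nondecreasing function of $U$, and $y_x$ is a $w$-quantile. Finally, $\Pr(U\le w,V\le p)=\gamma(x,p)$. This proves (a).

**The iteration.** The maximum defining $y^{j+1}_x$ exists because $G_{xz}$ is continuous and $G_{xz}(Y^{LB})=0$. Both sequences decrease. If a profile has $y\le y^j$, then (P1)–(P3) give $\gamma\le\gamma^j$, and then (P3) gives $y\le y^{j+1}$. So the limit $(\gamma^\infty,y^\infty)$ dominates every profile.

Each $\gamma^j$ vanishes at $p=0$ and is nondecreasing and 1-Lipschitz in $p$. It satisfies (P2) by the triangle inequality for $\tau$. The limit inherits these properties. It is at most $w$ and dominates the true profile, so $\gamma^\infty(x,1)=w$. Passing to the limit in the two steps, with $x'=x$ in the first, gives
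$$G_{xz}(y^\infty_x)\le\gamma^\infty(x,h(x,z))\le G_{xz}(y^\infty_x).$$
Thus the limit is a profile. The map $(\gamma,y)\mapsto(p-\gamma,-y)$ is an order-reversing bijection onto the $(1-w)$-profiles for $-Y$, which gives the last claim. ∎

### A.2 Upper Bound in Theorem 2.2

Call a profile *$e$-approximate* if (P3) holds with error at most $e$. We show that the bounds computed from these profiles have width at most $K\overline\omega R_e$.

Fix such a profile. The idea is to convert it into true ranks, in which a step through a hub does not magnify earlier errors. Define a function $t$ on the nodes as follows.

* $t(o_x)$ is $F_x(y_x)$ clipped to $[\eta,1-\eta]$.
* $t(x,p)$ is the unique $t\in[\eta,1-\eta]$ at which $C_x(t,p)$ equals $\gamma(x,p)$ clipped to $[C_x(\eta,p),C_x(1-\eta,p)]$.

**Lemma A.1.** *For any nodes $i,i'$, we have $|t(i)-t(i')|\le2\rho_e(i,i')/\kappa$.*

*Proof.* It suffices to check single steps. Suppose $t'=t(x',p')>t=t(x,p)$. Since $t<1-\eta$, we have $\gamma(x,p)\le C_x(t,p)$. Since $t'>\eta$, we have $\gamma(x',p')\ge C_{x'}(t',p')$. Therefore
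$$\kappa(t'-t)\le C_{x'}(t',p')-C_{x'}(t,p')\le\big[\gamma(x',p')-C_{x'}(t,p')\big]-\big[\gamma(x,p)-C_x(t,p)\big].$$
For fixed $t$, the function $\gamma(x,p)-C_x(t,p)$ is a difference of two nondecreasing 1-Lipschitz functions of $p$, so it is 1-Lipschitz in $p$. It changes by at most $2\tau(x,x')$ between groups. Hence $\kappa(t'-t)\le|p-p'|+2\tau(x,x')$.

Now consider a step from $o_x$ to $(x,h)$, where $h=h(x,z)$. By (1), $|\gamma(x,h)-C_x(F_x(y_x),h)|\le e$. Clipping does not increase distances, so $|C_x(t(x,h),h)-C_x(t(o_x),h)|\le e$. Thus $|t(x,h)-t(o_x)|\le e/\kappa$. ∎

Take $y_x=y$, so that $t(o)=u$. Write $t_b=t(b)$, and $t_a=t(a)$ if $v>0$. By the lemma, these lie within $2R_e/\kappa$ of $u$.

If $\eta>0$ and $2R_e/\kappa\ge\eta$, then (2) differs from $F_x(y\mid T)$ by at most $1\le2R_e/(\kappa\eta)$.

Otherwise, no clipping occurs at $a$ or $b$. For $\eta>0$ this is because $t_a,t_b\in(\eta,1-\eta)$, and for $\eta=0$ it is because $0\le\gamma(x,p)\le p$. If $v>0$, the difference between (2) and $F_x(y\mid T)$ is then
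$$\frac{C_x(t_b,v')-C_x(t_a,v')}{v'-v}+\int_u^{t_a}\frac{\dot C_x(r,v')-\dot C_x(r,v)}{v'-v}\,dr.$$
Its absolute value is at most
$$\frac{|t_b-t_a|}{v'-v}+M|t_a-u|\le\frac{2M}{\kappa}R_e.$$
If $v=0$, the difference is at most $|t_b-u|/v'\le2R_e/(\kappa\underline p)$.

This proves the bound for the distribution. When $\eta=0$ it holds for every $y$, and integration over $\mathcal Y$ gives the bound for the mean. ∎

### A.3 Lower Bound in Theorem 2.2

Let $k(w)=(w-\eta)(1-\eta-w)$ on $[\eta,1-\eta]$, and let $k=0$ elsewhere. Let $\phi_\sigma$ be its flow, defined by $\partial_\sigma\phi_\sigma=k(\phi_\sigma)$ and $\phi_0(w)=w$. Each $\phi_\sigma$ is an increasing homeomorphism of $[0,1]$. It is smooth on $(\eta,1-\eta)$ and fixes all other points. Also $\phi_\sigma\circ\phi_{\sigma'}=\phi_{\sigma+\sigma'}$.

On $(\eta,1-\eta)$ we have $k\le1/4$ and $|k'|\le1$. Both $\log\phi'_\sigma$ and $\log k(\phi_\sigma)$ have $\sigma$-derivative $k'(\phi_\sigma)$, where $\phi'_\sigma$ is the derivative in $w$. Hence
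$$|\phi_\sigma-\phi_{\sigma'}|\le\tfrac14|\sigma-\sigma'|,\qquad|\log\phi'_\sigma-\log\phi'_{\sigma'}|\le|\sigma-\sigma'|,\tag{4}$$
$$|\phi_\sigma(u)-u|\ge\tfrac12|\sigma|\,k(u)\quad\text{for }|\sigma|\le\tfrac12.\tag{5}$$
Put $\varepsilon=\kappa/(2M)\le1/2$.

**Lemma A.2.** *Let $\ell$ map the nodes into $[0,1]$, with $|\ell(i)-\ell(i')|\le\rho(i,i')$. Then some structure satisfies Assumptions 1–3, reproduces the data, and has*
$$\Pr(Y^*\le y,V\le p\mid x)=C_x\big(\phi_{\varepsilon[\ell(x,p)-\ell(o_x)]}(F_x(y)),\,p\big)\quad\text{for }p\in P.\tag{6}$$

*Proof.* Extend $\ell(x,\cdot)$ to $[0,1]$ by clipping its argument to $P$. Define
$$\sigma(x,p)=\varepsilon[\ell(x,p)-\ell(x,1)],\qquad\tilde C_x(w,p)=C_x(\phi_{\sigma(x,p)}(w),p),$$
$$\tilde F_x=\phi_{\varepsilon[\ell(x,1)-\ell(o_x)]}\circ F_x.$$
Then $\tilde F_x$ is a distribution function with the same support as $F_x$. The flow property gives (6). Since $\ell(x,h(x,z))=\ell(o_x)$, equation (6) reproduces (1).

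*Each $\tilde C_x$ is a copula.* The boundary conditions hold because $\sigma(x,1)=0$ and the flow fixes $0$ and $1$. It remains to show that rectangles have nonnegative mass. By additivity, there are three cases.

* If the $w$-side lies outside $(\eta,1-\eta)$, then $\tilde C_x=C_x$ on the rectangle.
* If the $p$-side lies outside the interior of $P$, then $\sigma$ is constant there. The mass is the $C_x$-mass of another rectangle.
* If the rectangle lies in $[\eta,1-\eta]\times P$, it suffices to show that
$$\partial_w\tilde C_x(w,p)=\dot C_x(\phi_{\sigma(x,p)}(w),p)\;\phi'_{\sigma(x,p)}(w)$$
is nondecreasing in $p$.

For the last case, increase $p$ by $q>0$. Then $\sigma$ changes by at most $\varepsilon q$. By Assumption 4 and (4), the first factor increases by at least $(\kappa-M\varepsilon/4)q=7\kappa q/8$. That factor lies in $(0,1]$, so its logarithm increases by at least as much. By (4), the logarithm of the second factor falls by at most $\varepsilon q\le\kappa q/2$. So the product increases.

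*Assumption 3 holds.* We have $|\sigma(x,p)-\sigma(x',p)|\le2\varepsilon\tau(x,x')\le\tau(x,x')$. By Assumption 4 and (4),
$$|\tilde C_x-\tilde C_{x'}|\le\tfrac12\tau(x,x')+\tfrac14\tau(x,x').\qquad∎$$

Suppose $v>0$. Apply the lemma with $\ell=\min\{1,\rho(\cdot,A)\}$, where $\rho(\cdot,A)$ is the distance to a set $A$ of nodes. Distances among $o,a,b$ are at most one, so the truncation does not affect them. By (5), (6) and Assumption 4, the value of $F_x(y\mid T)$ changes by at least $\kappa\varepsilon k(u)/2$ times the following amount.

| $A$ | Terms of $F_x(y\mid T)$ that change | Amount |
|---|---|---|
| $\{a,b\}$ | both, by the same shift of $u$ | $r:=\min\{\rho(o,a),\rho(o,b)\}$ |
| $\{o,a\}$ | the term at $v'$ | $\min\{\rho(o,b),\rho(a,b)\}/(v'-v)$ |
| $\{o,b\}$ | the term at $v$ | $\min\{\rho(o,a),\rho(a,b)\}/(v'-v)$ |

The first row uses $\dot C_x(\cdot,v')-\dot C_x(\cdot,v)\ge\kappa(v'-v)$. The other two use $\dot C_x\ge\kappa$.

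By the triangle inequality, one of the last two amounts is at least $\rho(a,b)/(2(v'-v))$. Also $R\le r+2\rho(a,b)/(v'-v)$. So one of the three amounts is at least $R/5$. If $v=0$, the choice $A=\{o\}$ gives an amount of at least $R$.

On $[2\eta,1-2\eta]$ we have $k(u)\ge u(1-u)/4$. The change is therefore at least
$$\frac{\kappa^2}{80M}\,u(1-u)\,R.$$
The choice of $A$ and the sign of the change do not depend on $y$. When $\eta=0$, integration over $y$ thus gives the bound for the mean. This completes the proof of Theorem 2.2. ∎

**Proof of Corollary 2.3.** If $R>0$, the lower bound at $u=1/2$ rules out identification. If $R=0$, letting $\eta$ tend to zero identifies $F_x(y\mid T)$ wherever $0<F_x(y)<1$. These values approach $0$ and $1$ at the two ends, so monotonicity determines the rest. This proves (a). Part (b) follows because structures for the two genders combine freely, so their widths add. ∎

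### A.4 Proof of Theorem 3.1

Massart (1990) shows that an empirical distribution function from $n$ independent observations has uniform error above $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. Apply this in each cell, ranking nonemployment above every wage. With probability at least $1-\alpha$, every $\hat G_{xz}$ and every $\hat h(x,z)$ then has error at most $\epsilon_n$.

On that event, every profile satisfies (3), because $\gamma$ is 1-Lipschitz in $p$. This proves (a).

On the same event, every solution of (P1), (P2) and (3) is a $4\epsilon_n$-approximate profile. Moving each threshold by at most $\delta$ can be offset by adding $\delta$ to the toll. So Appendix A.2 bounds the length by $K\overline\omega R_{4\epsilon_n+\delta}$ throughout $\mathcal N_\delta$. Since $R_{\lambda\delta}\le\lambda R_\delta$ for $\lambda\ge1$, part (b) follows.

For (c), we show that a small change of thresholds turns the tolls into a real loss of identification.

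**Lemma A.3.** *Some structure in $\mathcal N_\delta$ has an untolled value $\tilde R\ge R_\delta/50$.*

*Proof.* Choose the pair of nodes $(i,i')$ in the definition of $R_\delta$ whose term is at least $R_\delta/2$. Put $\ell=\min\{2,\rho_\delta(i,\cdot)\}$. Then $\ell(i')-\ell(i)=\rho_\delta(i,i')$.

Take a triangular wave in $p$ that oscillates between $-2\delta$ and $2\delta$ with period $\delta/3$. Its slopes are $\pm24$. Let $\psi(p)$ be this wave, clipped so that $|\psi(p)|\le24\operatorname{dist}(p,\{v,v'\})$. Then $\psi$ is 24-Lipschitz and vanishes at $v$ and $v'$.

Clipping changes the wave only on two open intervals of length $\delta/6$, so it removes at most two peaks and two troughs. Every closed interval of length $\delta$ contains at least three of each. Hence $\psi$ attains both $2\delta$ and $-2\delta$ on every such interval.

For each cell, choose such an interval in $P$ that contains $h(x,z)$. On it, $|\ell(x,p)-\ell(o_x)|\le2\delta$. By the intermediate value theorem, it contains a point $\tilde h(x,z)$ with
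$$\ell(x,\tilde h(x,z))+\psi(\tilde h(x,z))=\ell(o_x).$$
Define $\ell_1(x,p)=\ell(x,p)+\psi(p)$ and $\ell_1(o_x)=\ell(o_x)$. In the untolled network with thresholds $\tilde h$, each step changes $\ell_1$ by at most 25 times its cost. Moreover, $\ell_1=\ell$ at $i$ and $i'$. So $\tilde\rho(i,i')\ge\rho_\delta(i,i')/25$. ∎

This structure satisfies Assumption 4. Appendix A.3 supplies a second structure with the same distribution of data, whose value of $\theta$ differs by at least $\underline\omega R_\delta/(50K)$. A valid interval contains both values with probability at least $1-2\alpha$. This proves (c). ∎

### A.5 Proof of Proposition 4.1

(a) If an open rectangle $I\times I'$ lies in $O$, each point of $I$ is joined at zero cost to each point of $I'$. So $I\cup I'$ has $\rho$-diameter zero. Any two points of $O$ are linked by a finite sequence of overlapping open rectangles in $O$.

(b) Consider the function $p\mapsto\underline\lambda\operatorname{dist}(\Lambda^{-1}(p)-t,\beta\mathbb Z)$, extended as a constant on each side of the range of the thresholds. It is 1-Lipschitz, and it takes the same value at the two thresholds of each group. This gives the lower bound.

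For the upper bound, free steps of size $\beta$ move $t$ and $t'$ into $[s_0,s_0+\beta]$. The two ends of that interval are also joined at zero cost. Going the shorter way around the resulting circle costs at most $\overline\lambda\operatorname{dist}(t-t',\beta\mathbb Z)$. ∎

### A.6 Proof of Theorem 4.2

The mechanism is the shortening of distances by random links, as in Bollobás and Chung (1988). We use two facts about the random graph $G(N,2/N)$, in which each edge on $N$ vertices is present independently with probability $2/N$. With probability tending to one:

* its largest component has more than $N/2$ vertices (Erdős and Rényi, 1960);
* every component has diameter at most $c\log N$, for an absolute constant $c$ (Riordan and Wormald, 2010).

**Upper bound.** Take an open rectangle $I\times I'\subset O$. The distribution of $H(x)$ is a mixture that puts some weight $\pi>0$ on the uniform distribution on $I\times I'$. Call the groups drawn from this component *marked*. Put $N=\lfloor\pi m/6\rfloor$. With probability tending to one, at least $5N$ groups are marked.

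Divide each of $I$ and $I'$ into $N$ equal bins. Pair off marked groups whose second coordinates share a bin, without looking at their first coordinates. At most $N$ groups are left over, so there are at least $2N$ pairs.

The first coordinates of a pair select two bins of $I$, and we join these by an edge. Any two points in bins joined by an edge are within $\rho$-distance $3/N$. The endpoints of all edges are independent and uniform over the bins.

Keep only the first $L$ edges, where $L$ is an independent Poisson variable with mean $-\tfrac12N^2\log(1-2/N)$. This mean is asymptotic to $N$, so $L\le2N$ with probability tending to one. Poisson sampling gives each unordered pair of distinct bins an independent Poisson number of edges, with mean $-\log(1-2/N)$. Up to an event of vanishing probability, the resulting graph is therefore $G(N,2/N)$.

Given that the largest component has a specified size above $N/2$, its vertex set is uniform by symmetry. It misses a given run of $\lceil2\log_2N\rceil$ consecutive bins with probability at most $N^{-2}$. So it meets every such run with probability tending to one.

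Every point of $I$ is then within $O((\log N)/N)$ of a bin in that component. Together with the diameter bound, this shows that $I$ has $\rho$-diameter $O((\log m)/m)$. The same holds for $I'$, and any marked group joins $I$ to $I'$.

Finitely many overlapping rectangles link the target's threshold to the positive endpoints of $T$. Hence $R\le c_2(\log m)/m$ with probability tending to one.

**Lower bound.** Let $\bar f$ bound the density. Let $p'$ be a positive endpoint of $T$ that is not a threshold of the target. Then $R\ge\rho(o,p')$. Put $r=(\log m)/(8\bar fm)$.

Suppose $\rho(o,p')<r$. Remove repeated hubs from a chain of cost below $r$, along with any hub that is entered and left through the same threshold. This leaves a threshold $p$ of the target and $j$ distinct random groups. Their thresholds $(a_i,b_i)$, each pair taken in one of two orders, satisfy
$$|a_1-p|+|a_2-b_1|+\dots+|a_j-b_{j-1}|+|p'-b_j|\le r.$$
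For large $m$ we must have $j\ge1$, since $p\ne p'$.

Change variables to the $j+1$ differences in this display and to $b_1,\dots,b_{j-1}$. The Jacobian has absolute value one, so the region has volume at most $(2r)^{j+1}/(j+1)!$. There are at most two choices of $p$ and $(2m)^j$ choices of groups and orders. Therefore
$$\Pr(\rho(o,p')<r)\le2\sum_{j\ge1}(2m\bar f)^j\frac{(2r)^{j+1}}{(j+1)!}\le4r\,e^{4m\bar fr}=4r\sqrt m\longrightarrow0.$$
The statement about widths follows from Theorem 2.2, whose constant does not depend on the groups. ∎
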